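# The Best Iterate of Stochastic AdaGrad-Norm on Separable Data: Recurrence, Transience and Random Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how close stochastic AdaGrad-Norm comes to the max-margin direction within its first $n$ steps, for separable logistic regression with persistent gradient noise. The known upper bound is $(\ln n)^{-1/2+o(1)}$. The true rate depends on the dimension $d$ and on the codimension $m$ of the span of the support vectors, and we find it for every pair $(d,m)$. The known bound is the exact rate if and only if $m\ge3$. For $m=2$ the exponent is random, with an explicit law. For $m\le1$ the best noisy iterate is asymptotically better than the $1/\ln n$ rate of noiseless gradient descent, and in low dimension it can be polynomially accurate. The proof couples the whole trajectory, to within essentially one step length, with a diffusion in logarithmic time.

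## 1 Introduction

A linearly separable data set is fitted by a whole cone of classifiers, and the optimizer decides which one is returned. For logistic regression, gradient descent (GD) selects the hard-margin support vector machine (SVM), with directional error $O(1/\ln n)$ on almost every data set (Soudry et al., 2018). The paper *The Implicit Bias of Stochastic AdaGrad-Norm on Separable Data*, cited below as [IB], studies this selection for the method

$$S_n=S_{n-1}+\|G_n\|^2,\qquad \theta_{n+1}=\theta_n-\frac{\alpha_0}{\sqrt{S_n}}\,G_n, \tag{1}$$

where $G_n$ is a stochastic gradient (Streeter & McMahan, 2010; Ward et al., 2020).

Two features distinguish [IB]. Its noise need not vanish with the loss, and its rate, $o(\ln^{-(1-\epsilon)/2}n)$, is stated for the *best* iterate. This rate is slower than that of GD, which [IB] attributes to the decaying step size. A minimum over iterates is often just a by-product of a proof. However, a noisy trajectory keeps moving, and may pass much closer to its limit than it typically stays. We therefore ask:

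*How close does stochastic AdaGrad-Norm ever come to the max-margin direction?*

**Formulation of the rate** Let $u$ be the unit max-margin vector. We seek matching upper and lower bounds for

$$E_n:=\min_{2\le k\le n}e_k,\qquad e_k:=\Big\|\frac{\theta_k}{\|\theta_k\|}-u\Big\|. \tag{2}$$

**Challenges in analyzing the best iterate**

(I) The minimum is decided by rare visits to a thin tube around the line $\mathbb Ru$. Moment bounds and weak limits of the iterates do not detect these visits.

(II) The iterates escape to infinity, the restoring force vanishes in some directions, and the step size depends on the current noise. We need an approximation that survives these effects over an infinite horizon.

(III) In low dimension the tube becomes thinner than one step, so even the correct diffusion limit gives the wrong answer.

**Related works** Nacson et al. (2019) extend the result for GD to mini-batch SGD, whose noise vanishes with the loss. Gunasekar et al. (2018) and Qian & Qian (2019) show that diagonal AdaGrad can select another direction. Recent work examines how batching and step schedules affect the bias (Li et al., 2026; Gronich & Vardi, 2026). Polynomial margin rates are available from normalized exact gradients (Ji et al., 2021). For (2) under persistent noise, the bound of [IB] is the best we know. Our proofs do not use it.

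Continuous-time approximations of SGD have a long history. See Benaïm & Hirsch (1996), whose device of restarting the limiting dynamics on successive windows we borrow, and more recently Fontaine et al. (2021) and Keslin & Wu (2026). We also use classical ideas about Brownian motion: escape rates (Dvoretzky & Erdős, 1951), logarithmic scaling in the plane (Pitman & Yor, 1986), and the Green function scale for hitting small balls (e.g., Dembo et al., 2003). Product-form stationary laws for diffusions with exponential walls appear in O'Connell & Ortmann (2014).

**Contributions** Theorem 4.2 gives the rate of $E_n$ in every dimension and for almost every separable data set. There are nine regimes, and four have random exponents. Two tools lead to it.

(I) Theorem 4.1 couples the residual of (1) with one time-homogeneous diffusion, with error $n^{-1/2+o(1)}$ at all large times.

(II) Lemma 4.1 reduces the close approaches of this diffusion to the excursions of a one-dimensional Brownian motion. It needs neither reversibility nor a finite invariant measure.

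## 2 Problem Formulation

Let $d\ge2$. After multiplying each data point by its label in $\{\pm1\}$, the loss is

$$g(\theta)=\frac1N\sum_{i=1}^N g_i(\theta),\qquad g_i(\theta)=\ln(1+e^{-x_i^\top\theta}).$$

The data are separable, and $\theta^*$ is the shortest vector with $x_i^\top\theta^*\ge1$ for all $i$. Put

$$u=\theta^*/\|\theta^*\|,\quad I=\{i:x_i^\top\theta^*=1\},\quad V=\operatorname{span}\{x_i:i\in I\},\quad m=d-\dim V.$$

**Assumption 2.1.** *There are $\lambda_i>0$, $i\in I$, with $\theta^*=\sum_{i\in I}\lambda_ix_i$.*

This holds for almost every separable data set (Soudry et al., 2018).

Throughout, $c$ and $C$ are positive deterministic constants, and $\Rightarrow$ denotes convergence in distribution. A bound $A_n\le n^{p+o(1)}$ means $A_n=O(n^{p+\epsilon})$ for every $\epsilon>0$, with a constant that may be random.

## 3 Stochastic Gradient Setting

**Assumption 3.1.** *We have $G_n=\hat g_n+\xi_n$. Here $\hat g_n$ is the average of $\nabla g_i(\theta_n)$ over a uniformly drawn mini-batch of fixed size, possibly the full batch. The $\xi_n$ are identically distributed, centered and bounded, and have a bounded density on $\mathbb R^d$. All batches and noises are independent.*

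This combines the two main examples of [IB] and satisfies its noise assumption. We fix arbitrary $\alpha_0,S_0>0$ and $\theta_1\in\mathbb R^d$, and write

$$\Sigma=\operatorname{Cov}(\xi_1),\qquad \sigma^2=\operatorname{tr}\Sigma,\qquad a=\alpha_0/\sigma,\qquad \Gamma=a\Sigma^{1/2}.$$

The matrix $\Gamma$ is invertible because $\xi_1$ has a density. Assumptions 2.1 and 3.1 are in force from now on.

## 4 Main Results

We first describe the residual $z_n:=\theta_n-\frac12\theta^*\ln n$. Consider the diffusion

$$dX_t=b(X_t)\,dt+\Gamma\,dB_t,\qquad b(z)=\frac aN\sum_{i\in I}e^{-x_i^\top z}x_i-\frac{\theta^*}2, \tag{3}$$

where $B$ is a standard Brownian motion in $\mathbb R^d$.

**Theorem 4.1.** *For every $\delta>0$ there are $T\ge1$ and a coupling of the iterates with a solution $(X_t)_{t\ge T}$ of (3) such that, with probability at least $1-\delta$,*

$$\sup_{\ln n\le t\le\ln(n+1)}\|z_n-X_t\|\le n^{-1/2+o(1)}. \tag{4}$$

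For isotropic noise, the theorem identifies the limit law of the losses.

**Corollary 4.1.** *Suppose that $\Sigma$ is a multiple of the identity and the support vectors are linearly independent. Then the variables $\frac{2d}{N\alpha_0\sigma}\sqrt n\,g_i(\theta_n)$, $i\in I$, converge jointly in distribution to independent Gamma variables with unit scale and shapes $d\lambda_i/\alpha_0^2$.*

We now state the main result. Let $\mathcal U$ be uniform on $[0,1]$, let $\mathcal E$ be exponential with mean one, and let $\mathcal A$ have the arcsine law $\mathbb P(\mathcal A\le x)=\frac2\pi\arcsin\sqrt x$. For a random variable $\Xi$, the notation $E_n\approx r_n^{-\Xi}$ means $\ln(1/E_n)/\ln r_n\Rightarrow\Xi$.

**Theorem 4.2.** *Write $L=\ln n$. Then $E_n$ is given by the following table. Entries without $\approx$ are almost sure equalities.*

| | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
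| $m=0$ | $n^{-1+o(1)}$ | $\approx n^{-1/(2+\mathcal E/\kappa)}$ | $L^{-1-\frac1{d-3}+o(1)}$ |
| $m=1$ | $\approx n^{-\mathcal A}$ | $\exp(-L^{1/2+o(1)})$ | $L^{-1-\frac1{2(d-3)}+o(1)}$ |
| $m=2$ | does not occur | $\approx L^{-1/(2\mathcal U)}$ | $\approx L^{-1/(1+\mathcal U)}$ |
| $m\ge3$ | does not occur | does not occur | $L^{-1/2+o(1)}$ |

*The constant $\kappa\in(0,\infty)$, defined in (11), depends only on the coefficients of (3).*

Thus the exponent $1/2$ of [IB] is exact when $m\ge3$. When $m=2$ it is the best deterministic exponent, although a typical run does better. When $m\le1$, the error is $o(1/\ln n)$ in probability.

For comparison, take $m=0$. On almost every such data set, the residual of GD converges to a vector that is not parallel to $u$ unless all the $\lambda_i$ are equal (Soudry et al., 2018, Theorem 4). The error of GD is then asymptotic to $c/\ln n$, so the best noisy iterate is strictly faster.

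**Intuition of the theorem** The error at time $t=\ln n$ is about $1/t$ times the distance from $X_t$ to $\mathbb Ru$. The drift confines $X$ in the directions of $V$ and leaves $m$ Brownian directions free. For $m\le2$, the process spends time about $t^{1-m/2}$ near the line. Each unit of this time gives a chance of order $r^{d-3}$ of coming within distance $r$, or of order $1/\ln(1/r)$ if $d=3$. For $m\ge3$ the free directions are transient, and the visits stop.

*Proof Sketch.* Let $D=d-1$. Choose a linear map $Q:\mathbb R^d\to\mathbb R^D$ with kernel $\mathbb Ru$ and $Q\Gamma^2Q^\top=\mathrm{Id}$. Set

$$y_n=Q\theta_n=Qz_n,\qquad Y_t=QX_t.$$

The martingale part of $Y$ is a standard Brownian motion.

**Step 1.** We show that $e_n\asymp\|y_n\|/\ln n$, and use (4) to pass from $y_n$ to $Y$.

**Step 2.** For $D\ge2$, we measure closeness by a Green function. Let $\mathcal G(r)=\ln(1/r)$ if $D=2$, and $\mathcal G(r)=r^{2-D}$ if $D\ge3$. Put $\phi(y)=\chi(y)\mathcal G(\|y\|)$, where $\chi:\mathbb R^D\to[0,1]$ is smooth, equals one for $\|y\|\le1/2$, and vanishes for $\|y\|\ge1$.

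**Lemma 4.1.** *Let $d\ge3$ and $m\le2$.*

*(a) Almost surely, $\max_{s\le t}\phi(Y_s)=t^{1-m/2+o(1)}$.*

*(b) If $m=0$, then for $0\le p<q$ and $x>0$,*

$$\mathbb P\Big(\max_{pt\le s\le qt}\phi(Y_s)\le xt\Big)\to e^{-\kappa(q-p)/x}.$$

*These events are asymptotically independent for non-overlapping intervals $[p,q]$.*

**Step 3.** For $m=2$, we compute the competition between the factor $1/t$ and the long excursions of planar Brownian motion (Lemma A.4).

**Step 4.** For $d=2$ and for $(d,m)=(3,0)$, we return to the discrete iterates to resolve distances below one step (Lemma A.5). The full proof is in Appendix B. $\square$

When the support vectors span $\mathbb R^d$, the $o(1)$ in the exponent can be removed.

**Theorem 4.3.** *Let $m=0$ and $d\ge4$. Then $(\ln n)^{(d-2)/(d-3)}E_n$ and its reciprocal are bounded in probability. If $\Sigma$ is a multiple of the identity, then*

$$(\ln n)^{\frac{d-2}{d-3}}E_n\ \Rightarrow\ \frac{2\alpha_0}{\sqrt d\,\|\theta^*\|}\Big(\frac{(d-2)\mathcal E}{\kappa}\Big)^{\frac1{d-3}}.$$

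Although (2) refers to the unknown $u$, a good iterate can be selected without it when $m=0$. The rule resembles the pocket algorithm of Gallant (1990) and requires exact margin evaluations.

**Corollary 4.2.** *Let $m=0$, and let $k(n)$ maximize $\min_i x_i^\top\theta_k/\|\theta_k\|$ over $2\le k\le n$. Then $E_n\le e_{k(n)}\le CE_n$.*

## 5 Example

Take $x_1=(1,0)$ and $x_2=(0,2)$, and append $m$ zero coordinates to both. The dual variables are $1$ and $1/4$. GD started at zero has error asymptotic to $c/\ln n$ for every $m$. For $m=0,1,2,3$, Theorem 4.2 gives the best-iterate errors

$$n^{-1+o(1)},\qquad e^{-(\ln n)^{1/2+o(1)}},\qquad \approx(\ln n)^{-1/(1+\mathcal U)},\qquad (\ln n)^{-1/2+o(1)}.$$

Three unused features thus turn a polynomial rate into one slower than that of GD.

## 6 Conclusion

The best iterate of AdaGrad-Norm is governed by Pólya's recurrence dichotomy in the directions that the support vectors leave free. When these directions are recurrent, the noise acts as a random search around the SVM. When they are transient, the bound of [IB] is exact. The results are asymptotic for a fixed data set, and we claim no uniformity of the constants in the dimension. Vanishing dual variables and degenerate noise are not covered.

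## References

- [IB] *The Implicit Bias of Stochastic AdaGrad-Norm on Separable Data.* Manuscript.
- J. Aaronson. *An Introduction to Infinite Ergodic Theory.* AMS, 1997.
- M. Benaïm, M. Hirsch. Asymptotic pseudotrajectories and chain recurrent flows, with applications. *J. Dynam. Differential Equations*, 1996.
- A. Dembo, Y. Peres, J. Rosen. Brownian motion on compact manifolds: cover time and late points. *Electron. J. Probab.*, 2003.
- A. Dvoretzky, P. Erdős. Some problems on random walk in space. *Second Berkeley Symposium*, 1951.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.
- X. Fontaine, V. De Bortoli, A. Durmus. Convergence rates and approximation results for SGD and its continuous-time counterpart. *COLT*, 2021.
- S. Gallant. Perceptron-based learning algorithms. *IEEE Trans. Neural Networks*, 1990.
- E. Gronich, G. Vardi. Watch your step: Adam's margin maximization bias depends on the learning rate schedule. arXiv:2611.01929, 2026.
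- S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.
- Z. Ji, N. Srebro, M. Telgarsky. Fast margin maximization via dual acceleration. *ICML*, 2021.
- J. Keslin, W. B. Wu. Strong Gaussian approximation of constant learning rate SGD: bias and trajectory inference. arXiv:2610.14567, 2026.
- R. Khasminskii. Ergodic properties of recurrent diffusion processes and stabilization of the solution to the Cauchy problem for parabolic equations. *Theory Probab. Appl.*, 1960.
- J. Li, X. Tang, D. Zou. The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557, 2026.
- S. Meyn, R. Tweedie. Stability of Markovian processes III. *Adv. Appl. Probab.*, 1993.
- M. S. Nacson, N. Srebro, D. Soudry. Stochastic gradient descent on separable data: exact convergence with a fixed learning rate. *AISTATS*, 2019.
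- N. O'Connell, J. Ortmann. Product-form invariant measures for Brownian motion with drift satisfying a skew-symmetry type condition. *ALEA*, 2014.
- J. Pitman, M. Yor. Asymptotic laws of planar Brownian motion. *Ann. Probab.*, 1986.
- Q. Qian, X. Qian. The implicit bias of AdaGrad on separable data. *NeurIPS*, 2019.
- D. Revuz, M. Yor. *Continuous Martingales and Brownian Motion.* Springer, 1999.
- H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics*, 1971.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- M. Streeter, H. B. McMahan. Less regret via online conditioning. Preprint, 2010.
- R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. *JMLR*, 2020.
- A. Zaitsev. Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. *ESAIM Probab. Stat.*, 1998.

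## A Useful Lemmas

**Lemma A.1** (Known results).

(a) (Zaitsev, 1998.) For every $k\ge1$, one can couple $2^k$ independent copies $\xi_i$ of $\xi_1$ with independent $N(0,\Sigma)$ vectors $\gamma_i$ so that $\max_j\|\sum_{i\le j}(\xi_i-\gamma_i)\|\le Ck$ with probability at least $1-2^{-k}$.

(b) (Robbins & Siegmund, 1971.) Suppose nonnegative adapted sequences satisfy $\mathbb E[U_{n+1}\mid\mathcal F_n]\le(1+p_n)U_n+q_n$, with $\sum(p_n+q_n)<\infty$ a.s. Then $U_n$ converges a.s.

(c) A Brownian motion $W$ in $\mathbb R^m$ satisfies $\max_{s\le t}\|W_s\|=t^{1/2+o(1)}$ a.s. For $m\ge3$, also $\|W_t\|=t^{1/2+o(1)}$ a.s. (Dvoretzky & Erdős, 1951). For $m\in\{1,2\}$, its occupation time of a fixed ball tends to infinity and equals $t^{1-m/2+o(1)}$ a.s.

(d) (Revuz & Yor, 1999, Chapters V, VI and XII.) Let $M$ be a continuous local martingale that starts at zero and is a.s. unbounded. Put $\ell_t=-\min_{s\le t}M_s$ and $R=M+\ell$. For each excursion of $R$ from zero, record the value $l$ of $\ell$ and the height $h$. The points $(l,h)$ form a Poisson process with intensity $h^{-2}\,dl\,dh$. In particular, the largest height $H(p,q)$ with $l\in[p,q]$ satisfies $\mathbb P(H(p,q)\le x)=e^{-(q-p)/x}$.

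(e) (Khasminskii, 1960; Meyn & Tweedie, 1993.) A nonexplosive elliptic diffusion with smooth coefficients either tends to infinity or is recurrent. In the recurrent case, ratios of time integrals of integrable functions converge a.s. to ratios of their invariant integrals, from almost every starting point, provided the latter denominator is nonzero. Suppose its generator satisfies $\mathcal L\Psi\le C-c\Psi$ for a smooth coercive $\Psi\ge0$. Then its law converges in total variation to an invariant probability that integrates $\Psi$ and has a continuous positive density.

(f) (Maharam's theorem; Aaronson, 1997, §1.1.) A map preserving a $\sigma$-finite measure is conservative if almost every orbit meets a fixed set of finite measure.

(g) (Feller, 1971, §XV.5.) For i.i.d. real variables with finite variance and a bounded density, the densities of the standardized sums converge uniformly to the normal density.

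Let $\mathcal F_n$ be generated by the randomness before step $n$, and let $\eta_n=\alpha_0/\sqrt{S_{n-1}}$.

**Lemma A.2.** *Almost surely, $\|z_n\|=O(\ln^{3/4}n)$, $\max_i\|\nabla g_i(\theta_n)\|\le n^{-1/2+o(1)}$, and $|\eta_n-a/\sqrt n|\le n^{-1+o(1)}$.*

The field $-b$ is the gradient of a smooth convex function. Hence (3) has a unique global solution for every continuous driving path. By Girsanov's theorem, the law of $X$ on bounded time intervals is absolutely continuous with respect to the driftless law. After increasing $T$ by one, we may therefore assume that $X_T$ has a density and, if $D\ge2$, that $Y$ never vanishes. Almost sure statements then need checking only for almost every starting point. All times of $X$, including those in Lemma 4.1, are at least this $T$.

The field $b$ takes values in $V$ and depends only on the projection onto $V$. So the projection $X^V$ is an autonomous diffusion, and the projection $X^\perp$ onto $V^\perp$ is a nondegenerate Brownian motion. The two may be correlated.

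**Lemma A.3.**

*(a) The law of $X^V_t$ converges to an invariant probability $\pi$ with a continuous positive density. Both $\|v\|$ and $\|b(v)\|$ have all moments under $\pi$. Almost surely, $\|X_t^V\|=O(\ln t)$ and $\|b(X_t)\|\le t^{o(1)}$.*

*(b) The measure $\mu=\pi\otimes\mathrm{Leb}_{V^\perp}$ is invariant for $X$. For $\epsilon>0$ and $r\le1$,*

$$\int(1+\|b(z)\|)\,\mathbf 1\{\|Qz\|\le r\}\,\mu(dz)\le C_\epsilon r^{D-\epsilon}. \tag{5}$$

*(c) Let $m\le2$. Let $\Lambda_t$ be the time up to $t$ that $X^\perp$ spends in a fixed ball of unit volume, with $\Lambda_t=t-T$ if $m=0$. For $f\in L^1(\mu)$, we have $\Lambda_t^{-1}\int_T^tf(X_s)\,ds\to\mu(f)$ a.s.*

**Lemma A.4.** *For a nondegenerate planar Brownian motion $(W_s)_{s\ge T}$ with $W_T\neq0$,*

$$\frac1{\ln t}\max_{s\le t}\ln\frac s{\|W_s\|}\Rightarrow\frac1{2\mathcal U},\qquad \frac1{\ln t}\max_{s\le t}\ln\frac s{\max(1,\|W_s\|)}\Rightarrow\frac1{1+\mathcal U}.$$

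**Lemma A.5.** *The following hold almost surely on the event (4).*

*(a) If $D\in\{1,2\}$, then $\|y_n\|\ge n^{-1/D-o(1)}$.*

*(b) Let $D=1$ and $\epsilon>0$. For every large integer $k$ such that $Y$ has a zero in $[k,k+1]$, some $n$ with $k-1\le\ln n\le k+3$ satisfies $|y_n|\le e^{-(1-\epsilon)k}$.*

## B Proofs of Lemmas and Theorems

### B.1 Proof of Lemma A.2

The gradients and noises are bounded. Azuma's inequality and Borel–Cantelli give

$$S_n=\sigma^2n+\sum_{k\le n}\|\hat g_k\|^2+O(\sqrt{n\ln n})\quad\text{a.s.} \tag{6}$$

Thus, for some $c_*>0$, the events $\Omega_n=\{c_*\le\sqrt n\,\eta_n\le2a\}\in\mathcal F_n$ hold for all large $n$. On $\Omega_n$, with a deterministic constant in the remainder,

$$z_{n+1}-z_n=-\eta_nG_n-\frac{\theta^*}{2n}+O(n^{-3/2}). \tag{7}$$

Put $s_i=x_i^\top z_n$ and $p_i=n\eta_n/[N(1+e^{x_i^\top\theta_n})]$, and let $\lambda_i=0$ for $i\notin I$. Then

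$$n\,z_n^\top\Big(-\eta_n\nabla g(\theta_n)-\frac{\theta^*}{2n}\Big)=\sum_i s_i\Big(p_i-\frac{\lambda_i}2\Big).$$

We have $x_i^\top\theta_n\ge s_i+\frac12\ln n$, with equality for $i\in I$. On $\Omega_n$ this gives $p_i\le Ce^{-s_i}$ for all $i$, and $p_i\ge c\min(\sqrt n,e^{-s_i})$ for $i\in I$.

For large $n$, each summand is therefore at most $C$. If $s_i\ge0$, use the upper bound on $p_i$. If $s_i<0$ and $i\notin I$, the summand is negative. If $s_i<0$ and $i\in I$, it is negative once $|s_i|$ exceeds a constant, and is always at most $\lambda_i|s_i|/2$. Hence, on $\Omega_n$ and for large $n$,

$$\mathbb E[\|z_{n+1}\|^2\mid\mathcal F_n]\le(1+Cn^{-3/2})\|z_n\|^2+C/n.$$

The remaining steps add adapted error terms, only finitely many of which are nonzero. By Lemma A.1(b), $\|z_n\|^2/\ln^{3/2}n$ converges. Consequently $\|\nabla g_i(\theta_n)\|\le Cn^{-1/2}e^{C\|z_n\|}\le n^{-1/2+o(1)}$. Substituting this in (6) gives the bound on $\eta_n$. $\square$

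### B.2 Proof of Theorem 4.1

Define $b_t(z)=-ae^{t/2}\nabla g(z+t\theta^*/2)-\theta^*/2$. Since $x_i^\top\theta^*\ge1$, with equality exactly on $I$, we have for $t\ge0$

$$\begin{gathered}\|b_t(z)\|+\|\partial_tb_t(z)\|+\|\nabla b_t(z)\|+\|\nabla b(z)\|\le Ce^{C\|z\|},\\ \|b_t(z)-b(z)\|\le Ce^{C\|z\|-ct}.\end{gathered} \tag{8}$$

**Step 1: Gaussian noise on each block.** Block $k$ consists of the steps $2^k\le n<2^{k+1}$. Let $t_k=k\ln2$. By (7) and Lemma A.2,

$$z_{n+1}-z_n=\frac{b_{\ln n}(z_n)}n-\frac{a\xi_n}{\sqrt n}+\zeta_n+O(n^{-3/2+o(1)}),$$

where $\zeta_n=(a/\sqrt n-\eta_n)\xi_n-\eta_n(\hat g_n-\nabla g(\theta_n))$.

The $\zeta_n$ are martingale differences with predictable bounds of size at most $n^{-1+o(1)}$. Fix $\epsilon>0$ and discard the finitely many terms whose bound exceeds $n^{-1+\epsilon}$. The maximal Azuma inequality and Borel–Cantelli bound the partial sums within block $k$ by $O(2^{-k/2+2\epsilon k})$. As $\epsilon$ is arbitrary, they are at most $2^{-k/2+o(k)}$.

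Apply Lemma A.1(a) independently on each block. Using independent Brownian bridges, construct a Brownian motion $B$ with

$$\Sigma^{1/2}(B_{\ln(n+1)}-B_{\ln n})=-\sqrt{\ln(1+1/n)}\,\gamma_n.$$

Its oscillation on $[\ln n,\ln(n+1)]$ is at most $n^{-1/2+o(1)}$. Summation by parts bounds the partial sums of $(\xi_n-\gamma_n)/\sqrt n$ in block $k$ by $O(k2^{-k/2})$. Together with (8), these estimates show that $\bar z_t=z_{\lfloor e^t\rfloor}$ satisfies, on $[t_k,t_{k+1}]$,

$$\bar z_t=z_{2^k}+\int_{t_k}^tb_s(\bar z_s)\,ds+\Gamma(B_t-B_{t_k})+r^k_t,\qquad \sup_t\|r^k_t\|\le2^{-k/2+o(k)}. \tag{9}$$

**Step 2: a diffusion on each block.** Let $Z^k$ solve (9) with $r^k$ removed, and put $\Delta=\bar z-r^k-Z^k$. Then $\Delta_{t_k}=0$ and

$$\dot\Delta=[b_t(\bar z)-b_t(\bar z-r^k)]+[b_t(\bar z-r^k)-b_t(Z^k)].$$

The second bracket has nonpositive inner product with $\Delta$, by convexity of $g$. The first has norm at most $2^{-k/2+o(k)}$, by (8) and Lemma A.2. Hence $\sup_t\|\bar z_t-Z^k_t\|\le2^{-k/2+o(k)}$.

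**Step 3: joining the blocks.** Put $J_k=Z^{k-1}_{t_k}-z_{2^k}$, so that $\|J_k\|\le2^{-k/2+o(k)}$. Define

$$Z_t=Z^k_t+\frac{t_{k+1}-t}{\ln2}J_k,\qquad t_k\le t<t_{k+1}.$$

This process is continuous and a.s. satisfies (4) in place of $X$.

For $t\in[t_k,t_{k+1})$, let $\mathcal H_t$ be generated by all randomness of the earlier blocks and by $(B_s)_{s\le t}$. The blocks are independent, so $B$ is an $(\mathcal H_t)$-Brownian motion. The process $Z$ is adapted, and

$$dZ_t=(b(Z_t)+h_t)\,dt+\Gamma\,dB_t,\qquad h_t=b_t(Z^k_t)-b(Z_t)-J_k/\ln2.$$

By (8), there is a deterministic $c_1>0$ such that a.s. $\|h_t\|\le e^{-c_1t}$ for all large $t$.

**Step 4: removing the extra drift.** Let $h'_t=h_t\mathbf 1\{\|h_t\|\le e^{-c_1t}\}$. Let $Z'$ solve the last equation with $h'$ in place of $h$, starting from $Z'_T=Z_T$. For large $T$, the paths $Z'$ and $Z$ coincide on $[T,\infty)$ with probability at least $1-\delta/2$.

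Since $\int_T^\infty\|\Gamma^{-1}h'_t\|^2dt\le Ce^{-2c_1T}$, Girsanov's theorem gives a measure under which $Z'$ solves (3) on all of $[T,\infty)$. Pinsker's inequality puts this measure within total variation distance $Ce^{-c_1T}$ of the original one. Choose $T$ to make this at most $\delta/2$, and couple the two path laws maximally. $\square$

### B.3 Proof of Lemma A.3

(a) For $v\in V$, put $s_i=x_i^\top v$ and $\Phi(v)=\sum_{i\in I}e^{-s_i}$. Assumption 2.1 gives

$$v^\top b(v)=\sum_{i\in I}s_i\Big(\frac aNe^{-s_i}-\frac{\lambda_i}2\Big)\le C-c\|v\|.$$

Also $\theta^{*\top}\nabla\Phi=-\Phi$, so

$$b^\top\nabla\Phi=-\frac aN\|\nabla\Phi\|^2+\frac\Phi2\le-c\Phi^2+\frac\Phi2.$$

The first two derivatives of $\Phi$ are $O(\Phi)$. For a small fixed $\epsilon>0$ and any $p\ge2$, it follows that

$$\Psi=e^{\epsilon\sqrt{1+\|v\|^2}}+\Phi^p\quad\text{satisfies}\quad\mathcal L\Psi\le C_p-c\Psi.$$

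Lemma A.1(e) gives the assertions about $\pi$. From a fixed starting point, $\mathbb E\Psi(X_t^V)$ is bounded in $t$, and $\Psi(X_t^V)+C_p(k+1-t)$ is a nonnegative supermartingale on $[k,k+1]$. Therefore $\mathbb P(\sup_{[k,k+1]}\Psi>k^2)=O(k^{-2})$. Borel–Cantelli gives the pathwise bounds, since $p$ is arbitrary.

(b) The pair $(X_t^V,X_t^\perp-X_T^\perp)$ does not depend on the value of $X_T^\perp$. Translation invariance of Lebesgue measure then shows that $\mu$ is invariant.

Let $q=D-m=\dim(V\cap u^\perp)$. If $q=0$, (5) is immediate. Otherwise let $Y'$ be the projection of $X^V$ onto $V\cap u^\perp$, in linear coordinates that make its noise standard. Fix $0<p<q$ and $\tau\in(0,1]$. Put $\rho=(\tau^2+\|Y'\|^2)^{1/2}$, and take a radial function $\psi$ with $\nabla\psi=\rho^{-p}Y'$. Then $\Delta\psi\ge(q-p)\rho^{-p}$. Itô's formula in the stationary regime gives

$$(q-p)\,\pi(\rho^{-p})\le C\,\pi(\|b\|\rho^{1-p}).$$

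If $p\le1$, the right side is bounded uniformly in $\tau$. If $p>1$, Hölder's inequality bounds it by $C\pi(\rho^{-p})^{1-1/p}$. In both cases, letting $\tau\to0$ yields $\pi(\|Y'\|^{-p})<\infty$.

The left side of (5) is at most $Cr^m\,\pi\big((1+\|b\|)\mathbf 1\{\|Y'\|\le Cr\}\big)$. Now apply the Hölder and Markov inequalities, with $p$ close to $q$ and a high moment of $\|b\|$.

(c) For $m=0$, this follows from (a) and Lemma A.1(e). For $m\in\{1,2\}$, start $X$ from $\mu$. The unit time shift preserves the resulting path measure. The paths for which $X^\perp$ starts in the chosen ball form a set of measure one. Almost every orbit meets this set, because a Gaussian random walk in dimension at most two is recurrent. By Lemma A.1(f) the shift is conservative, so $X$ does not tend to infinity. Lemma A.1(e) completes the proof. $\square$

### B.4 Proof of Lemma 4.1

**Step 1: the mean drift of $\phi(Y)$ is positive.** For $y=Qz\ne0$, let

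$$f(z)=\tfrac12\Delta\phi(y)+\nabla\phi(y)^\top Qb(z).$$

Since $\mathcal G(\|y\|)$ is harmonic away from zero,

$$|f(z)|\le C(1+\|b(z)\|)\,\|y\|^{1-D}\,\mathbf 1\{\|y\|\le1\}. \tag{10}$$

Summing (5) over dyadic shells shows that the right side is $\mu$-integrable.

Let $\phi_\tau(y)=\chi(y)\mathcal G(\sqrt{\tau^2+\|y\|^2})$. Dynkin's formula and invariance give $\mu(\mathcal L(\phi_\tau\circ Q))=0$; all terms are integrable by (5). A direct calculation gives

$$\mathcal L(\phi_\tau\circ Q)=f_\tau-\frac{c_D\,\chi(y)\,\tau^2}{(\tau^2+\|y\|^2)^{1+D/2}},$$

where $c_2=1$ and $c_D=D(D-2)/2$ for $D\ge3$. The term $f_\tau$ collects the drift and the derivatives of $\chi$. It obeys (10) uniformly in $\tau\le1$ and converges to $f$ almost everywhere. Hence

$$\kappa:=\mu(f)=\lim_{\tau\to0}\int\frac{c_D\,\chi(Qz)\,\tau^2}{(\tau^2+\|Qz\|^2)^{1+D/2}}\,\mu(dz). \tag{11}$$

The limit does not depend on $\chi$. The integral is at least $c\tau^{-D}\mu(\|Qz\|\le\tau)$, and the density of $\mu$ is bounded below on the unit ball. Thus $0<\kappa<\infty$.

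**Step 2: reduction to excursions.** Since $Y$ avoids zero, Itô's formula and Lemma A.3(c) give

$$\phi(Y_t)=M_t+A_t,\qquad A_t:=\phi(Y_T)+\int_T^tf(X_s)\,ds=(\kappa+o(1))\Lambda_t,$$

with $M$ a continuous local martingale and $M_T=0$. Let $\ell_t=-\min_{s\le t}M_s$. Since $\phi\ge0$, we have $\ell_t\le\max_{s\le t}A_s=(\kappa+o(1))\Lambda_t$.

For the reverse bound, choose a closed ball $O$ on which $\phi\circ Q=0$. Let $s(t)$ be the last visit of $X$ to $O$ up to time $t$. The occupation times of $O$ at $s(t)$ and at $t$ agree, so Lemma A.3(c) gives $\Lambda_{s(t)}/\Lambda_t\to1$. Therefore $\ell_t\ge-M_{s(t)}=A_{s(t)}=(\kappa+o(1))\Lambda_t$. With $R=M+\ell$, we conclude that a.s.

$$\ell_t=(\kappa+o(1))\Lambda_t,\qquad \sup_{s\le t}|\phi(Y_s)-R_s|=o(\ell_t). \tag{12}$$

In particular, $M$ is unbounded and Lemma A.1(d) applies.

**Step 3: the maxima.** Borel–Cantelli gives $H(0,2^j)\le j^22^j$ for all large $j$. By (12), $\max_{s\le t}\phi(Y_s)\le\ell_t^{1+o(1)}$.

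The events $\{H(2^{j-1},2^j)\ge2^j\}$ are independent, each of probability $1-e^{-1/2}$. Almost surely, for every large $J$, one of them occurs with $J-\sqrt J\le j<J$. Take $J=\lfloor\log_2\ell_t\rfloor$. The corresponding excursion ends before $t$, and at its top (12) gives $\phi(Y)\ge(1-o(1))2^j$.

Thus $\max_{s\le t}\phi(Y_s)=\Lambda_t^{1+o(1)}$, and Lemma A.1(c) proves (a).

If $m=0$, then $\ell_t\sim\kappa t$. For small $\epsilon>0$, the maximum in (b) eventually lies between

$$H\big((\kappa p+\epsilon)t,(\kappa q-\epsilon)t\big)-\epsilon t\quad\text{and}\quad H\big((\kappa p-\epsilon)_+t,(\kappa q+\epsilon)t\big)+\epsilon t.$$

Apply Lemma A.1(d) and let $\epsilon\to0$. This proves (b), including the joint statement. $\square$

### B.5 Proof of Lemma A.4

A linear change of coordinates alters the logarithms by $O(1)$, so take $W$ standard. Apply Lemma A.1(d) to $M_s=\ln\|W_T\|-\ln\|W_s\|$. By Lemma A.1(c), $\ell_s=(\frac12+o(1))\ln s$. Uniformly for $s\le t$, up to errors $o(\ln t)$,

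$$\ln\frac s{\|W_s\|}=\ell_s+R_s,\qquad \ln\frac s{\max(1,\|W_s\|)}=\ell_s+\min(\ell_s,R_s).$$

The Poisson process is invariant under $(l,h)\mapsto(cl,ch)$. Sandwich $\ell_t$ between $(\frac12\pm\epsilon)\ln t$ and let $\epsilon\to0$. The two limit laws are then those of $\sup(l+h)$ and $\sup(l+\min(l,h))$, taken over Poisson points with $l\le1/2$. Their distribution functions are

$$\exp\Big(-\int_0^{1/2}\frac{dl}{x-l}\Big)=1-\frac1{2x}\quad(x>\tfrac12),$$

$$\exp\Big(-\int_{x/2}^{1/2}\frac{dl}{x-l}\Big)=2-\frac1x\quad(\tfrac12<x\le1).$$

These are the distribution functions of $1/(2\mathcal U)$ and $1/(1+\mathcal U)$. $\square$

### B.6 Proof of Lemma A.5

The vector $Q\xi_n$ has a bounded density, because $\xi_n$ has a bounded density and bounded support.

(a) Let $r_n=n^{-1/D-\epsilon}$ with $0<\epsilon<1/2$. Apply $Q$ to (7) and condition also on the mini-batch. On $\Omega_n$ this gives

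$$\mathbb P(\|y_{n+1}\|\le r_n\mid\mathcal F_n)\le C(\sqrt n\,r_n)^D\,\mathbf 1\{\|y_n\|\le Cn^{-1/2}\}.$$

On the event (4), the right side is eventually at most

$$Cn^{D/2-1-D\epsilon}\,\mathbf 1\{\|Y_{\ln n}\|\le n^{-1/2+\epsilon/4}\}.$$

When $X$ starts from $\mu$, (5) bounds the integral of this expression by $C_\epsilon n^{-1-\epsilon/4}$. Its sum over $n$ is therefore a.s. finite from almost every starting point. Lévy's conditional Borel–Cantelli lemma proves (a).

(b) Take $\epsilon<1/10$. We prove the claim with $6\epsilon$ in place of $\epsilon$.

*A zero produces many sign changes.* Let $w=e^{-k/2+\epsilon k}$. From the first zero of $Y$ in $[k,k+1]$, wait for $Y$ to reach the targets $w,-w,w,\dots$ in turn. Let $\varsigma_t$ be the sign of the current target and $\hat Y=\int\varsigma\,dY$, integrated from that zero. The $j$th target is reached when $\hat Y$ first reaches $(2j-1)w$.

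The process $\hat Y$ is a standard Brownian motion plus a drift. By Lemma A.3(a), this drift is at most $k$ in absolute value on $[k,k+2]$ for large $k$. Within time $e^{-2\epsilon k}$, the Brownian part exceeds $(k+1)e^{-2\epsilon k}$, except with probability at most $(k+1)e^{-\epsilon k}$. These probabilities are summable. So for all large relevant $k$, the process $\hat Y$ reaches $e^{-2\epsilon k}$ before time $k+2$, and at least $ce^{k/2-3\epsilon k}$ targets are reached.

The error in (4) is $o(w)$. Hence $y_n$ changes sign at least $ce^{k/2-3\epsilon k}$ times while $k-1\le\ln n\le k+2$. By (7), each change occurs at an index with $|y_n|\le C_0n^{-1/2}$, for a deterministic $C_0$.

*One of these visits leads very close to zero.* By Lemma A.1(g), there is a fixed $K$ such that the density of $Q(\xi_1+\dots+\xi_K)$ is bounded below on $[-C_0/c_*-1,\,C_0/c_*+1]$.

Start a trial at each successive $n\ge e^{k-1}$ for which $\Omega_n$ holds, $|y_n|\le C_0n^{-1/2}$, and at least $K$ steps have passed since the preceding trial began. Call the trial successful if

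$$\Big|y_n-\eta_n\sum_{j=0}^{K-1}Q\xi_{n+j}\Big|\le e^{-k+5\epsilon k}.$$

Given the past, a trial succeeds with probability at least $ce^{-k/2+5\epsilon k}$. The probability that the first $\lceil e^{k/2-4\epsilon k}\rceil$ trials all take place and all fail is at most $\exp(-ce^{\epsilon k})$, which is summable.

For large $k$, the sign changes supply that many trials before step $e^{k+2}$. After a successful trial, (7) and Lemma A.2 give

$$|y_{n+K}|\le e^{-k+5\epsilon k}+n^{-1+o(1)}\le e^{-k+6\epsilon k}.\qquad\square$$

### B.7 Proof of Theorem 4.2

We work on the event (4). This suffices, since $\delta$ is arbitrary and none of the limits below depends on $T$ or on the law of $X_T$.

Let $P=\mathrm{Id}-uu^\top$. Lemma A.2 gives $e_n\to0$ and

$$e_n=(1+o(1))\frac{2\|Pz_n\|}{\|\theta^*\|\ln n}\asymp\frac{\|y_n\|}{\ln n}. \tag{13}$$

For $S>0$, the map $G\mapsto G/\sqrt{S+\|G\|^2}$ is a diffeomorphism onto the open unit ball. So $\theta_n$ has a density and $e_n>0$ a.s. for $n\ge2$. Any finite initial segment is therefore eventually irrelevant to $E_n$.

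**Case 1: $d\ge3$ and $(d,m)\ne(3,0)$.** Lemma 4.1(a), or Lemma A.1(c) if $m\ge3$, gives $\|Y_t\|\ge e^{-o(t)}$. The error in (4) is negligible in comparison, so

$$E_n\asymp\min_{s\le L}\frac{\|Y_s\|}s. \tag{14}$$

Lemma A.3(a) also gives

$$c\|X_s^\perp\|\le\|Y_s\|\le C\|X_s^\perp\|+O(\ln s). \tag{15}$$

- If $m\ge3$, then (15) and Lemma A.1(c) give $\|Y_s\|=s^{1/2+o(1)}$. Hence $E_n=L^{-1/2+o(1)}$.
- If $m=2$ and $d=3$, then $Y$ is a planar Brownian motion. Use the first limit in Lemma A.4.
- If $m=2$ and $d\ge4$, Lemma 4.1(a) gives $\|Y_s\|\ge s^{-o(1)}$. With (15), this yields $\|Y_s\|=s^{o(1)}\max(1,\|X_s^\perp\|)$. Use the second limit in Lemma A.4.
- If $m=1$ and $d=3$, Lemma 4.1(a) gives $\min_{s\le L}\|Y_s\|=\exp(-L^{1/2+o(1)})$. The factor $1/s$ in (14) is absorbed in the exponent.
- If $m\le1$ and $d\ge4$, put $\nu=(1-m/2)/(d-3)$. Lemma 4.1(a) gives $\min_{s\le L}\|Y_s\|=L^{-\nu+o(1)}$. The same statement applied at the minimizing time shows that this time is $L^{1-o(1)}$. Hence $E_n=L^{-1-\nu+o(1)}$.

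**Case 2: $(d,m)=(3,0)$.** Fix $0<x<1/2$ and a small $\epsilon>0$. Both implications below hold for all large $n$.

Suppose $\phi(Y_s)\ge(x+\epsilon)L$ for some $s\in[(2x+4\epsilon)L,L]$. By (4),

$$\|y_{\lfloor e^s\rfloor}\|\le n^{-x-\epsilon}+n^{-x-2\epsilon+o(1)},$$

so $E_n<n^{-x}$.

Suppose instead that $\phi(Y_s)\le(x-\epsilon)L$ throughout $[(2x-\epsilon)L,L]$. For $n^{2x-\epsilon}\le j\le n$, (4) gives $\|y_j\|\ge n^{-x+\epsilon}-n^{-x+\epsilon/2+o(1)}$. For smaller $j$, Lemma A.5(a) gives $\|y_j\|\ge n^{-x+\epsilon/2-o(1)}$. So $E_n>n^{-x}$.

Apply Lemma 4.1(b) to both events and let $\epsilon\to0$:

$$\mathbb P(E_n\ge n^{-x})\to e^{-\kappa(1-2x)/x}=\mathbb P\Big(\frac1{2+\mathcal E/\kappa}\le x\Big).$$

**Case 3: $(d,m)=(2,0)$.** Lemma A.5(a) gives $E_n\ge n^{-1-o(1)}$. By Lemma A.3(c), $Y$ spends a positive limiting fraction of time on each side of zero. For every $\epsilon\in(0,1)$, it therefore has a zero in $[(1-\epsilon)L,L-3]$ for all large $L$. Lemma A.5(b) gives the matching upper bound.

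**Case 4: $(d,m)=(2,1)$.** Here $Y$ is a Brownian motion. Fix $x\in(0,1)$. If $Y$ has a zero in $[xL,L-3]$, then $E_n\le n^{-x+o(1)}$ by Lemma A.5(b). If $|Y|\ge1$ on $[xL,L]$, then $E_n\ge n^{-x-o(1)}$ by (4) and Lemma A.5(a).

By Brownian scaling and Lévy's arcsine law for the last zero, the probabilities of these two conditions tend to $\mathbb P(\mathcal A>x)$ and $\mathbb P(\mathcal A\le x)$. Thus $\ln(1/E_n)/L\Rightarrow\mathcal A$. $\square$

### B.8 Proof of Theorem 4.3

Let $q=d-3$ and $F_L=L^{1+1/q}\min_{s\le L}\|Y_s\|/s$. For fixed $x>0$ and large $L$, the event $F_L>x$ says that

$$\phi(Y_s)/L<(xs/L)^{-q}\quad\text{for all }s\le L.$$

Bound the right side above and below by step functions of $s/L$, and apply Lemma 4.1(b). Refining the partition gives

$$\mathbb P(F_L>x)\to\exp\Big(-\kappa\int_0^1(xr)^q\,dr\Big)=\exp\Big(-\frac{\kappa x^q}{q+1}\Big).$$

Hence $F_L\Rightarrow((d-2)\mathcal E/\kappa)^{1/q}$, and (14) gives the first assertion. For isotropic noise, $\Gamma=\alpha_0d^{-1/2}\mathrm{Id}$ and $\|Pz\|=\alpha_0d^{-1/2}\|Qz\|$. Equation (13) then gives the stated constant. $\square$

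### B.9 Proofs of Corollaries 4.1 and 4.2

For isotropic noise, $X^V$ is a reversible Langevin diffusion. With independent support vectors, the numbers $s_i=x_i^\top v$, $i\in I$, are coordinates on $V$. In these coordinates, $\pi$ has density proportional to

$$\prod_{i\in I}\exp\Big(-\frac{2d}{N\alpha_0\sigma}e^{-s_i}-\frac{d\lambda_i}{\alpha_0^2}s_i\Big).$$

So the variables $\frac{2d}{N\alpha_0\sigma}e^{-s_i}$ are independent with the stated Gamma laws. Since $\sqrt n\,g_i(\theta_n)=(1+o(1))e^{-x_i^\top z_n}$ for $i\in I$, Theorem 4.1 and Lemma A.3(a) prove Corollary 4.1.

Now let $m=0$, and write $\gamma(v)=\min_ix_i^\top v$ for unit vectors $v$. If $w\perp u$ and $w\ne0$, then $\sum_{i\in I}\lambda_ix_i^\top w=0$, and the terms are not all zero. By compactness, $\min_{i\in I}x_i^\top w\le-c\|w\|$. Therefore

$$C\|v-u\|\ \ge\ \gamma(u)-\gamma(v)\ \ge\ \gamma(u)(1-u^\top v)+c\|Pv\|\ \ge\ c'\|v-u\|.$$

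The iterate with the largest normalized margin thus minimizes $e_k$ up to a constant factor, which proves Corollary 4.2. $\square$
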